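# How Much Over-parametrization Do Networks with Quadratic Activation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Lee proved that a shallow quadratic network trained on $n$ samples has a benign landscape, after a random perturbation, once its width reaches $\sqrt{2n}$. They also proved that weight decay makes it generalize on regular input distributions. We determine how much of this is necessary for the square loss in dimension $d$, when $d\lesssim n\le d^3$.

On Gaussian inputs with random binary labels, the critical width is of order $n^{3/10}d^{1/10}$. Above it, every second-order point is optimal among networks of all widths. Below it, no network is. On arbitrary data, a perturbation of size $\varepsilon$ makes the landscape benign at width $O(\sqrt{d/\varepsilon})$, whatever $n$ is.

Generalization requires neither weight decay nor a regular distribution. For every distribution with bounded labels, every second-order point of width $k$ has excess risk $O(\sqrt{d/n}+1/k)$ after clipping, and both terms are optimal. The underlying Rademacher bound extends to other activations and to a class of networks of unlimited depth.

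## 1 Introduction

Networks with quadratic activation are a standard model for asking why over-parametrization works. Du and Lee (2018) used them to give an answer in two parts, and each part leaves a question open.

- **Optimization.** Local search reaches a global minimum once the width is at least $d$, or at least $\sqrt{2n}$ if the objective is perturbed. The second bound comes from a dimension count. Is it the width that local search really needs?
- **Generalization.** Weight decay bounds the norm of the solution. This gives a sample complexity of about $d$ for Gaussian inputs and about $d^2$ for general inputs of the same length. Are the regularizer and the distribution really responsible?

We study the same network,
$$f(x,W)=\sum_{j=1}^k\langle w_j,x\rangle^2,\qquad W=(w_1,\dots,w_k)\in\mathbb R^{d\times k},$$
trained with the objective
$$L(W)=\frac1n\sum_{i=1}^n\big(f(x_i,W)-y_i\big)^2+\lambda\|W\|_F^2. \tag{1}$$
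Throughout, $y_i\in[0,1]$ and $\lambda\ge0$. We write $L_\infty$ for the minimum of (1) over networks of all widths.

### 1.1 Main Contributions

**A sharp threshold for optimization.** On Gaussian inputs with random binary labels, the landscape changes at
$$k_*=n^{3/10}d^{1/10}.$$
For $k\le ck_*$, every second-order point exceeds $L_\infty$ by an amount of order $1/k$. For $k\ge Ck_*$, every second-order point attains $L_\infty$ exactly. No perturbation is used. The threshold is $d^{2/5}$ when $n\asymp d$ and $d^{7/10}$ when $n\asymp d^2$. It matches neither the dimension count $\sqrt n$ nor the parameter count $n/d$.

**A smoothed analysis that does not depend on the sample size.** On arbitrary data, a Gaussian perturbation of size $\varepsilon$ gives a benign landscape once $k\ge C\sqrt{d/\varepsilon}$. A perturbation the size of the statistical error therefore needs width only of order $(nd)^{1/4}$.

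**Generalization without regularization.** Clipped networks of all widths and all norms have Rademacher complexity $O(\sqrt{d/n})$ on every sample. The cause is the positivity of the output weights. It follows that width of order $\sqrt{n/d}$ is necessary and sufficient for second-order points to attain the minimax rate over all distributions.

These results refine the picture of Du and Lee as follows.

> *Width $\sqrt{n/d}$ is enough to learn, width $n^{3/10}d^{1/10}$ is what it takes to fit noise optimally, and positive output weights do the work of weight decay.*

### 1.2 Organization

Section 2 fixes notation. Section 3 states the results on optimization and Section 4 those on generalization. Section 5 contains the proofs, and Section 6 lists what remains open.

### 1.3 Related Works

The bound $\sqrt{2n}$ originates in low-rank semidefinite programming (Burer and Monteiro, 2003; Boumal et al., 2016; Bhojanapalli et al., 2018). It is essentially optimal if one asks for a guarantee for almost every cost matrix (Waldspurger and Waters, 2020). The same count has since been applied to low-rank adaptation (Jang et al., 2024; Nguyen-Chi et al., 2026). The exact guarantees we know at smaller widths use a low-rank solution together with restricted isometry or a strong planted signal (McRae, 2025; McRae and Zhang, 2026; Ling, 2026). Erba et al. (2025) describe the global minimizer asymptotically when $n\asymp d^2$ and the teacher's width is proportional to $d$.

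Approximate guarantees of order $1/k$ go back to Mei et al. (2017). The second-order computation behind our Theorem 3.1 appears in McRae (2025), and we claim no novelty for it.

The exponent $2/5$ has a precedent in physics. Hastings (2000) and Aspelmeier and Moore (2004) argued non-rigorously that the ground state of a spin glass with $N$ vector spins spans about $N^{2/5}$ dimensions. Their mechanism, condensation on the edge of a random spectrum, also drives Theorem 3.3. We know of no earlier proof of such a law for a neural network.

Gamarnik et al. (2022) observed that nonnegative output weights regularize a network, under assumptions on the input distribution. Our proof writes a function of a positive semidefinite matrix as an average of functions of vectors. Related rounding arguments were used by Srebro and Shraibman (2005) and Depersin and Lecué (2022).

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For $u,v\in\mathbb R^n$, put
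$$\langle u,v\rangle_n=\frac1n\sum_iu_iv_i,\qquad \|v\|_n^2=\langle v,v\rangle_n,\qquad S(v)=\frac1n\sum_iv_ix_ix_i^\top .$$
Given $W$, let $M=WW^\top$, and let $f=(x_i^\top Mx_i)_i$ be the vector of predictions. The objective is a convex function of $M$, and $L_\infty$ is its minimum over $M\succeq0$.

The inputs are *whitened* if $S(\mathbf 1)=I$. When $\lambda=0$, whitening on the span of the inputs is only a linear change of parameters.

A *second-order point* has zero gradient and positive semidefinite Hessian. These are the points that local search finds (Lee et al., 2016; Jin et al., 2017).

**Property 2.1 (Benign landscape).** Every second-order point minimizes the objective over networks of all widths.

This implies both properties studied by Du and Lee: local minima are global, and saddles are strict.

**Definition 2.1.** The Rademacher complexity of a class $\mathcal G$ on the sample is
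$$R_S(\mathcal G)=\frac1n\mathbb E\sup_{g\in\mathcal G}\sum_i\epsilon_ig(x_i),$$
where the $\epsilon_i$ are independent uniform signs.

We use the following standard facts, together with symmetrization and Gaussian concentration (see Vershynin, 2018). Passing to the closed convex hull does not change $R_S$. Composing with an $a$-Lipschitz function multiplies it by at most $a$ (contraction). A class of sets of VC dimension $D$ has $R_S\le C\sqrt{D/n}$.

## 3 Less Over-parametrization Suffices for Optimization

We start with a baseline that holds at every width.

**Theorem 3.1.** *For arbitrary data and every $k$, each second-order point satisfies $L(W)\le L_\infty+4/(k+2)$.*

The question is when this gap becomes exactly zero. Like Du and Lee, we first allow a random perturbation. Let $G$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|G\|_F^2/4)$.

**Theorem 3.2.** *Take arbitrary whitened inputs, arbitrary labels in $[0,1]$, and $\varepsilon\in(0,1]$. Put $\Xi=\varepsilon(G+3I)$. If $k\ge C\sqrt{d/\varepsilon}$, then with probability at least $1-2e^{-d/4}-e^{-ck^2}$ the objective*
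$$L(W)+2\langle\Xi,WW^\top\rangle \tag{2}$$
*has Property 2.1, and all its second-order points satisfy $L(W)\le L_\infty+12\varepsilon$.*

Du and Lee allow an arbitrarily small perturbation, at a width that grows with $n$. Theorem 3.2 removes $n$ in exchange for a dependence on the size of the perturbation. Section 4 shows that $\varepsilon=\sqrt{d/n}$ does not affect the statistical rate. The resulting width $(nd)^{1/4}$ is of smaller order than both $\sqrt n$ and $d$ whenever $d\ll n\ll d^3$.

Our main theorem on optimization concerns the unperturbed objective and identifies the exact order of the threshold.

**Theorem 3.3.** *There are absolute constants $c,C,C_0$ with the following property. Let $n$ be even, with $C_0d\le n\le d^3$, and let $\lambda\in[0,1/2]$. Draw $n$ independent inputs from $N(0,I_d)$ and whiten them. Give label $1$ to the first half and label $0$ to the rest. With probability tending to one as $d\to\infty$, uniformly in $n$:*

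*(a) for every $k\ge Ck_*$, the objective (1) has Property 2.1;*

*(b) for every $k\le ck_*$, every $W\in\mathbb R^{d\times k}$ satisfies $L(W)\ge L_\infty+c/k$.*

For $\lambda=0$ the theorem holds without whitening, for any nonsingular input covariance.

The exponent comes from a balance of two costs. A network that spreads its weight over $k$ directions has predictions with variance about $1/k$ inside each class. The best $k$ directions correlate with the labels less well than the single best one, by about $\sqrt{d/n}\,(k/d)^{2/3}$. The two costs are equal at $k_*$. The proof must show that adaptively chosen weights cannot beat this balance, although $kd$ can be far larger than $n$.

## 4 Positive Output Weights Suffice for Generalization

A *Bernstein function* is a continuous $\phi:[0,\infty)\to[0,\infty)$ whose derivative is completely monotone on $(0,\infty)$. Examples are $s$, $\sqrt s$, $\log(1+s)$, $s/(1+s)$ and $1-e^{-s}$.

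Let $\mathcal F$ be the smallest class that contains all functions $x\mapsto\langle w,x\rangle^2$ and is closed under nonnegative linear combinations and under composition with Bernstein functions. It contains our quadratic networks. It also contains networks of any depth built on top of them with nonnegative weights and Bernstein activations. Write $[f]$ for $f$ clipped to $[0,1]$.

**Theorem 4.1.** *For all $x_1,\dots,x_n\in\mathbb R^d$,*
$$R_S\big(\{[f]:f\in\mathcal F\}\big)\le C\sqrt{d/n}.$$

The bound does not involve the width, the depth, the weights or the lengths of the inputs. Positivity is essential. If a constant may be subtracted from the output, quadratic networks represent every quadratic form on the sphere, and so shatter $d(d+1)/2$ points.

Now let the data be i.i.d. from a distribution on $\mathbb R^d\times[0,1]$. Let $L_{tr}$ and $L_{te}$ be the empirical and population square losses. Let $L_{te}^*$ be the infimum of $L_{te}$ over unclipped quadratic networks of all widths.

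**Theorem 4.2.** *Let $\lambda=0$, and let $\hat f$ be the network at any second-order point of width $k$. For every distribution,*
$$\mathbb E\,L_{te}([\hat f])\le L_{te}^*+C\sqrt{\frac dn}+\frac4{k+2}.$$

On the event of Theorem 3.2, the same argument applies to (2), with optimization error $12\varepsilon$ in place of $4/(k+2)$.

Neither term in Theorem 4.2 can be improved.

**Theorem 4.3.** *Let $d\ge4$.*

*(a) If $d\le n\le d^3$, then for every estimator $\hat f$ there is a distribution with $\mathbb E L_{te}(\hat f)\ge L_{te}^*+c\sqrt{d/n}$.*

*(b) There is a distribution on which every network of width $k\le cd$ has $L_{te}([f])\ge L^*_{te}+c/k$.*

Theorem 4.1 also covers the usual activations, at the price of a symmetry assumption.

**Corollary 4.1.** *Let $\sigma$ be ReLU, softplus, SiLU or GELU, and suppose that $x$ and $-x$ have the same law. Then*
$$\mathbb E\sup_f\big(L_{te}([f])-L_{tr}([f])\big)\le C\sqrt{d/n}.$$
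*The supremum is over all networks $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$, of any width, with $a_j\ge0$ and $f(x_i)\le1$ for all $i$.*

## 5 Proofs

### 5.1 Proof of Theorem 3.1

**Lemma 5.1.** *Let $\Xi\succeq0$, let $W$ be a second-order point of (2), and put $Z=S(f-y)+\frac\lambda2I+\Xi$. Then*
$$ZM=0,\qquad \|f\|_n\le\|y\|_n,\qquad Z\succeq-\frac2{k+2}S(y).$$
*If $\operatorname{rank}W<k$, then $W$ minimizes (2) over all widths.*

*Proof.* Replacing $W$ by $W+tU$ changes (2) by
$$4t\langle ZW,U\rangle+t^2\Big(\frac4n\sum_i\langle W^\top x_i,U^\top x_i\rangle^2+2\langle Z,UU^\top\rangle\Big)+O(t^3). \tag{3}$$
So $ZW=0$. Then $\langle Z,M\rangle=0$ gives $\|f\|_n^2\le\langle f,y\rangle_n$, and hence $\|f\|_n\le\|y\|_n$.

Let $U$ have $z$ in column $j$ and zeros elsewhere, and sum the second-order inequalities over $j$. This gives $kZ+2S(f)\succeq0$. The bound on $Z$ follows because $S(f)\preceq Z+S(y)$.

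The last claim is standard (Journée et al., 2010). If $Wa=0$ with $a\ne0$, then $U=za^\top$ gives $Z\succeq0$. Together with $ZM=0$, this is the optimality condition of the convex problem in $M$. ∎

For whitened inputs $\operatorname{tr}M=\langle f,\mathbf 1\rangle_n$, so the lemma gives
$$\operatorname{tr}M\le1,\qquad Z\succeq-\tfrac2kI. \tag{4}$$

To prove Theorem 3.1, take $\Xi=0$. Let $M^*$ attain $L_\infty$, with predictions $f^*$. The lemma applies to any factorization of $M^*$, so $\|f^*\|_n\le1$. By convexity,
$$L(W)-L_\infty\le2\langle Z,M-M^*\rangle\le\frac4{k+2}\langle y,f^*\rangle_n\le\frac4{k+2}.\qquad∎$$

### 5.2 Proof of Theorem 3.2

With probability at least $1-2e^{-d/4}$ we have $\|G\|\le3$, that is, $0\preceq\Xi\preceq6\varepsilon I$. On this event, comparison with $M^*$ shows that a minimizer of (2) over all widths has $L\le L_\infty+12\varepsilon$.

By Lemma 5.1, it remains to bound the probability that $\|G\|\le3$ and some second-order point has rank $k$. We may assume $k\le d$. We will map such points injectively to other perturbations, by a map that greatly increases Gaussian volume.

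**Step 1: two maps.** Let $\mathcal M$ be the manifold of pairs $(M,Z)$ of symmetric matrices such that $M\succeq0$ has rank $k$, its nonzero eigenvalues are distinct, and $ZM=0$. Its dimension is $d(d+1)/2$. The perturbation that makes such a pair critical is
$$\Phi(M,Z)=Z-S(f-y)-\tfrac\lambda2I.$$
Pairs with a repeated nonzero eigenvalue form a set of smaller dimension, so their image is a null set. Let $\mathcal B\subset\mathcal M$ consist of the pairs that come from second-order points with $\|G\|\le3$.

Let $\mu_1>\dots>\mu_k$ be the nonzero eigenvalues of $M$, and let $e_1,\dots,e_d$ be a corresponding orthonormal eigenbasis. Put $\theta=2/k$ and $c_a=\theta(2-a/k)$ for $a\le k$. Define
$$\Gamma(M)=\theta M+\sum_{a\le k}c_ae_ae_a^\top,\qquad \Psi(M,Z)=\Phi(M,Z)-\Gamma(M).$$

**Step 2: $\Psi$ is injective on $\mathcal B$.** The function
$$h(M')=\frac\theta2\|M'\|_F^2+\sum_{a\le k}c_a\mu_a(M')+\theta\sum_{a>k}\mu_a(M')$$
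is strictly convex, because its weights on the ordered eigenvalues are nonincreasing. If $P$ projects on the range of $M$, then $\Gamma(M)+\theta(I-P)$ is a subgradient of $h$ at $M$.

Hence $\frac12L+h+\langle\Psi(M,Z),\cdot\rangle$ has the subgradient $Z+\theta(I-P)$ at $M$. This matrix annihilates $M$, and it is positive semidefinite by (4). So $M$ is the unique minimizer of that function on the positive semidefinite cone. Thus $\Psi(M,Z)$ determines $M$, and then $Z$.

**Step 3: $\Psi$ has a much larger Jacobian than $\Phi$.** Let $\mathcal T$ be the tangent space at $M$ to the matrices of rank $k$. As coordinates on the tangent space of $\mathcal M$, use $dM\in\mathcal T$ and the component of $dZ$ orthogonal to $\mathcal T$. Differentiating $ZM=0$ shows that the component of $dZ$ in $\mathcal T$ is $-(Z\,dM\,M^\dagger+M^\dagger dM\,Z)$.

Both differentials are therefore block triangular. Their absolute determinants are $|\det\mathcal H|$ and $|\det(\mathcal H+\mathcal D)|$, where $\mathcal D=d\Gamma$ and $\mathcal H$ is the quadratic form
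$$\mathcal H[\Delta]=\frac1n\sum_i(x_i^\top\Delta x_i)^2+2\operatorname{tr}(Z\Delta M^\dagger\Delta),\qquad\Delta\in\mathcal T .$$
At $\Delta=WU^\top+UW^\top$, this is the second-order term in (3). So $\mathcal H\succeq0$ on $\mathcal B$.

The operator $\mathcal D$ is positive definite. It has eigenvalue $\theta$ on each $e_ae_a^\top$. On $E_{ab}=(e_ae_b^\top+e_be_a^\top)/\sqrt2$ it has eigenvalue
$$\mathcal D_{ab}=\theta+\frac{c_a-c_b}{\mu_a-\mu_b},$$
where $c_b=\mu_b=0$ for $b>k$.

For $a\le k/3$ and $2k/3<b\le k$ we have $\mathcal D_{ab}\ge\theta/(3\mu_a)$. Also $Ze_b=0$ gives $e_b^\top S(f)e_b\le e_b^\top S(y)e_b\le1$. Therefore, for each such $b$,
$$\sum_{a\le k/3}\frac{\mathcal H[E_{ab}]}{\mathcal D_{ab}}\le\frac6\theta\,e_b^\top S(f)e_b\le3k .$$
So the compression of $\mathcal D^{-1/2}\mathcal H\mathcal D^{-1/2}$ to the span of these $E_{ab}$ has average eigenvalue at most $C$. By interlacing, the whole operator has at least $ck^2$ eigenvalues at most $2C$. It follows that
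$$\det(\mathcal H+\mathcal D)\ge e^{ck^2}\det\mathcal H .$$

**Step 4: the density changes much less.** By (4), $\operatorname{tr}\Gamma\le6$ and $\|\Gamma\|_F^2\le36/k$. The assumption on $k$, together with $k\le d$, gives $k\varepsilon\ge1$. If $\pi$ is the density of $\Xi$, then on $\mathcal B$
$$\log\frac{\pi(\Psi)}{\pi(\Phi)}=\frac d{2\varepsilon}\langle G,\Gamma\rangle-\frac d{4\varepsilon^2}\|\Gamma\|_F^2\ge-\frac{Cd}\varepsilon .$$
By the area formula and Step 2,
$$\mathbb P\big(\Xi\in\Phi(\mathcal B)\big)\le\int_{\mathcal B}\pi(\Phi)\,|\det d\Phi|\le e^{Cd/\varepsilon-ck^2}\int_{\mathcal B}\pi(\Psi)\,|\det d\Psi|\le e^{Cd/\varepsilon-ck^2}.$$
This proves the theorem when the constant in the condition on $k$ is large enough. ∎

### 5.3 Proof of Theorem 3.3

Put $m=n/2$, $\delta=\sqrt{d/n}$ and $\eta=1/k_*$. Then
$$d^{2/5}\le k_*\le d,\qquad \eta=\delta(k_*/d)^{2/3}\ge\delta d^{-2/5}.$$
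By increasing $C_0$ we can make $\delta$ smaller than any given absolute constant. "With high probability" means with probability tending to one as $d\to\infty$.

Let $X_+,X_-\in\mathbb R^{m\times d}$ hold the whitened inputs with labels $1$ and $0$. Put $J=X_+^\top X_+/n$, so that $X_-^\top X_-/n=I-J$. Rotate the coordinates so that $J$ is diagonal, with entries $\beta_1\ge\dots\ge\beta_d$, and put
$$T=\beta_1I-J=\operatorname{diag}(t_1,\dots,t_d),\qquad 0=t_1\le\dots\le t_d .$$

We need three lemmas. The first describes the edge of the spectrum.

**Lemma 5.2.** *With high probability, $1/2\le\beta_1\le3/5$ and, for all $j$,*
$$c\delta(j/d)^{2/3}-\eta\le t_j\le C\delta(j/d)^{2/3}+\eta .$$
*Consequently, $\operatorname{tr}(T+\rho I)^{-1}\le Cd/\delta=C\delta n$ for all $\rho\ge\eta$.*

*Proof.* The $\beta_j$ follow the real Jacobi law, with density proportional to
$$\prod_j\big(\beta_j(1-\beta_j)\big)^{(m-d-1)/2}\prod_{i<j}|\beta_i-\beta_j|.$$
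Edelman and Sutton (2008) show that this is the law of the spectrum of $YY^\top$, where $Y$ is bidiagonal with $Y_{ll}=c_ls'_l$ and $Y_{l+1,l}=s_{l+1}c'_l$. Here
$$c_l^2\sim\mathrm{Beta}\big(\tfrac{m-d+l}2,\tfrac{m-d+l}2\big)\ \ (l\le d),\qquad c_l'^2\sim\mathrm{Beta}\big(\tfrac l2,\tfrac{n-2d+1+l}2\big)\ \ (l<d)$$
are independent, $s_l=\sqrt{1-c_l^2}$, $s'_l=\sqrt{1-c_l'^2}$ and $s_d'=1$.

Put $\gamma_l^2=l/(n-2d+1+2l)$. Write each beta variable as a ratio of chi-square variables and apply Gaussian concentration. With high probability, all $c_l$ and $c'_l$ are within $C\sqrt{\log d/n}=o(\eta)$ of $1/\sqrt2$ and $\gamma_l$ respectively. Hence
$$\|YY^\top-\tfrac12I-H\|=o(\eta),$$
where $H$ is tridiagonal with $H_{l,l+1}=h_l:=\frac12\gamma_l\sqrt{1-\gamma_l^2}$. Its diagonal is zero except for $H_{dd}=\gamma_{d-1}^2/2$.

Put $h=h_{d-1}$ and $h_0=0$. Then
$$z^\top(2hI-H)z=\sum_{l<d}h_l(z_l-z_{l+1})^2+\sum_{l\le d}V_lz_l^2,$$
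where $V_l=2h-h_l-h_{l-1}$ for $l<d$, and $V_d=h-H_{dd}\ge0$. The increments of $h_l^2$ are of order $1/n$. So $h_l\asymp\delta$ for $l\ge d/2$, and $V_l\asymp\delta(d-l)/d$ for $l<d$.

Let $0\le\nu_1\le\dots\le\nu_d$ be the eigenvalues of $2hI-H$. For $j\le cd$, put $r=\lceil(d/j)^{1/3}\rceil$.

For an upper bound, take $j$ tent functions of half-width $r$, with non-adjacent supports inside $\{1\le d-l\le3jr\}$. They give
$$\nu_j\le C\delta(r^{-2}+jr/d)\le C\delta(j/d)^{2/3}.$$

For a lower bound, split the last $jr$ indices into $j$ blocks of length $r$, and consider vectors with mean zero on each block. Use the Poincaré inequality for a path on the blocks, and the potential $V_l$ elsewhere. This gives
$$\nu_{j+1}\ge c\delta\min(r^{-2},jr/d)\ge c\delta(j/d)^{2/3}.$$

Both bounds extend to $j>cd$, by $\nu_d\le C\delta$ and by monotonicity. Finally, $\nu_1\le C\delta d^{-2/3}=o(\eta)$. So $t_j=\nu_j+o(\eta)$ and $\beta_1=\frac12+2h+o(\eta)$. The trace bound follows by summing $(t_j+\rho)^{-1}\le C\delta^{-1}(d/j)^{2/3}$. ∎

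The matrix $T$ depends on all the inputs, so empirical process bounds do not apply directly to sets defined through it. The next lemma removes this dependence.

**Lemma 5.3.** *We can write $X_\pm=G_\pm B_\pm$, where $G_\pm$ are standard Gaussian $m\times d$ matrices independent of $J$, and $B_\pm$ are upper triangular. With high probability $\|B_\pm\|\le2$. On this event,*
$$B_\pm^\top AB_\pm\preceq4A$$
*for every diagonal $A$ with nonnegative, nondecreasing entries.*

*Proof.* Rotating the rows of $X_+$ preserves both its law and $J$. So $X_+=O(nJ)^{1/2}$, where $O$ is a uniformly random matrix with orthonormal columns, independent of $J$. On an enlarged probability space, $O$ is the first factor in the QR decomposition $G_+=OR$ of a Gaussian matrix independent of $J$.

Put $B_+=R^{-1}(nJ)^{1/2}$. The least singular value of $R$ equals that of $G_+$, which is at least $\sqrt m-2\sqrt d\ge\sqrt n/2$ with high probability. So $\|B_+\|\le2$. The construction of $B_-$ is the same.

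Let $Q_j$ project on the coordinates $j,\dots,d$. Triangularity gives $Q_jB_\pm=Q_jB_\pm Q_j$, so $B_\pm^\top Q_jB_\pm\preceq4Q_j$. Every $A$ in the statement is a nonnegative combination of the $Q_j$. ∎

The third lemma controls the fluctuations of a network's output, uniformly over an ellipsoid of weights. Its complexity term is that of a single neuron.

**Lemma 5.4.** *Let $g_1,\dots,g_m$ be independent $N(0,I_d)$ vectors. Fix $A\succ0$ and an integer $K\le d$, and put $\omega^2=\operatorname{tr}A^{-1}$. With probability at least $1-2e^{-cm}$, the following hold for all $W\in\mathbb R^{d\times K}$ with $\langle A,WW^\top\rangle\le1$.*

*(i) If $\|W\|^2\le1/K$, then $\sum_i\big(|W^\top g_i|-\mathbb E|W^\top g|\big)^2\le C(\omega^2+m/K)$.*

*(ii) If $K\omega^2\le cm$, then $\sum_i\big(|W^\top g_i|-1\big)^2\ge cm/K$.*

*Proof.* For $\xi\sim N(0,I_K)$,
$$|W^\top x|=\sqrt{\pi/2}\;\mathbb E_\xi|\langle W\xi,x\rangle|,\qquad \mathbb E|A^{1/2}W\xi|\le1 .$$
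So the functions $x\mapsto|W^\top x|$ lie in $\sqrt{\pi/2}$ times the closed convex hull of $\{|\langle w,\cdot\rangle|:w^\top Aw\le1\}$. By contraction, for every unit $v\in\mathbb R^m$,
$$\mathbb E\sup_W\sum_i\epsilon_iv_i|W^\top g_i|\le\sqrt{\pi/2}\;\mathbb E\Big|A^{-1/2}\sum_i\epsilon_iv_ig_i\Big|\le\tfrac32\omega. \tag{5}$$

For (i), let $H_v$ be the supremum of $\sum_iv_i(|W^\top g_i|-\mathbb E|W^\top g|)$ over the matrices in question. By symmetrization and (5), $\mathbb EH_v\le3\omega$. Moreover, $H_v$ is $K^{-1/2}$-Lipschitz in $(g_1,\dots,g_m)$. So $H_v\le3\omega+3\sqrt{m/K}$ except with probability $e^{-9m/2}$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^m$, proves (i).

For (ii), use polar coordinates in a $K$-dimensional space containing the columns of $W$. They show that $|W^\top g|$ is the product of a $\chi_K$ variable and an independent nonnegative variable. The density of $\log\chi_K$ is at most $C\sqrt K$. So, with $\psi(s)=\min(1,\sqrt K|s-1|)$,
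$$\mathbb E\,\psi(|W^\top g|)\ge c_0>0\qquad\text{for all }W\in\mathbb R^{d\times K}. \tag{6}$$
By symmetrization, contraction and (5),
$$\mathbb E\sup_W\Big(\mathbb E\psi(|W^\top g|)-\frac1m\sum_i\psi(|W^\top g_i|)\Big)\le3\omega\sqrt{K/m}\le c_0/4 .$$
By the bounded differences inequality, all these empirical means are at least $c_0/2$, except with probability $e^{-cm}$. Since $(s-1)^2\ge\psi(s)^2/K$, part (ii) follows. ∎

**Consequences for projectors.** Let $P$ be an orthogonal projector of rank $K$. Put
$$p=\langle T,P\rangle/K,\qquad s_i=|Px_i|/\sqrt K .$$
We claim that, with high probability, for every $P$ there is a vector $b\in[0,2]^n$, constant on each class, with
$$\|s-b\|_n^2\le C\big(1/K+\delta(p+\eta)\big). \tag{7}$$

Write $P=QQ^\top$, where $Q$ has $K$ orthonormal columns. Choose the least $\rho\in\{\eta,2\eta,4\eta,\dots\}$ with $\rho\ge p$. Put $W=B_\pm Q/(3\sqrt K)$ and $A=I+T/\rho$. By Lemma 5.3, $\langle A,WW^\top\rangle\le1$ and $\|W\|^2\le1/K$. Also $s_i=3|W^\top g_i|$ and $3\,\mathbb E|W^\top g|\le2$.

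Now condition on $J$ and apply Lemma 5.4(i), with $\omega^2\le C\rho\delta n$ from Lemma 5.2. A union bound over $K$, the two classes and the $O(\log d)$ values of $\rho$ proves (7).

In particular, let $P_0$ project on the first $K_0=\lceil k_*\rceil$ coordinates, and let $p_0,s^0,b^0$ be the corresponding quantities. By triangularity, $s_i^0\le2|P_0g_i|/\sqrt{K_0}$. This is at most $4$ for all $i$ with high probability, because $K_0\ge d^{2/5}$. So Lemma 5.2 and (7) give
$$p_0\le C\eta,\qquad\|(s^0)^2-(b^0)^2\|_n\le C\sqrt\eta, \tag{8}$$
where squares are taken entrywise.

For a given network, let $f_+$ and $f_-$ be the means of $f$ on the two classes, and let $u$ be $f$ minus its class means. Put $\tau=\operatorname{tr}M$ and $t=\langle T,M\rangle$. Then
$$f_+=2(\beta_1\tau-t),\qquad f_-=2\big((1-\beta_1)\tau+t\big). \tag{9}$$

**Proof of (a).** Let $K=\lceil C_1k_*\rceil$, where $C_1\ge2$ will be chosen last. Let $W$ be a second-order point of width $k\ge K$. By (4), $\tau\le1$ and $Z\succeq-\eta I$. Splitting $f$ into its class means and $u$ gives
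$$Z=aT+S(u)-\mu I,\qquad a=1-f_++f_-,$$
for some scalar $\mu$. By (9), $3/5\le a\le3$. Since $f\ge0$ and $f_\pm\le2$, we also have $u_i\ge-2$.

We first show that $\mu$ and $u$ are small. The identity $\langle Z,M\rangle=0$ reads $at+\|u\|_n^2=\mu\tau$. So $\|u\|_n^2\le\max(\mu,0)$. The vector $u$ is orthogonal to vectors that are constant on each class, so (8) gives
$$-\eta\le\langle Z,P_0\rangle/K_0\le C\eta+C\sqrt\eta\,\|u\|_n-\mu .$$
Together these imply
$$\mu\le C\eta,\qquad\|u\|_n^2\le C\eta .$$

Suppose now that $\operatorname{rank}W\ge K$. Then $\ker Z$ contains the range of a projector $P$ of rank $K$. Put $e=s-b$, with $s$ and $b$ as in (7). Using $u_i\ge-2$,
$$\langle S(u),P\rangle/K=\langle u,2be+e^2\rangle_n\ge-4\|u\|_n\|e\|_n-2\|e\|_n^2\ge-C\eta-C\delta p .$$
Therefore
$$0=\langle Z,P\rangle/K\ge\big(\tfrac35-C\delta\big)p-C\eta .$$
For small $\delta$ this gives $p\le C\eta$, with $C$ independent of $C_1$. But Lemma 5.2 gives
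$$p\ge\frac1K\sum_{j\le K}t_j\ge\big(cC_1^{2/3}-1\big)\eta .$$
For large $C_1$ this is a contradiction. So $\operatorname{rank}W<k$, and Lemma 5.1 completes the proof of (a).

**Proof of (b).** For whitened inputs, weight decay amounts to lowering every label by $\lambda/2$. So, up to an additive constant,
$$L=\tfrac12|q-\bar y|^2+\|u\|_n^2,\qquad q=(f_+,f_-),\quad\bar y=(1-\tfrac\lambda2,-\tfrac\lambda2).$$
Put $N=\beta_1^2+(1-\beta_1)^2\in[0.5,0.52]$ and $v=(\beta_1,1-\beta_1)/\sqrt N$. Decompose $q-\bar y$ along $v$ and its orthogonal direction, and use (9). We obtain $L=L_0+E$, where $L_0$ does not depend on $W$ and
$$E=\frac{2t^2+2(1-\beta_1+\lambda/2)\,t}N+\frac12\langle q-\bar y,v\rangle^2+\|u\|_n^2 . \tag{10}$$
The first term is at least $t$.

Put $\tau_0=(\beta_1-\lambda/2)/(2N)\in[0.24,0.6]$. For $M=\tau_0P_0/K_0$ we have $\langle q-\bar y,v\rangle=O(t)$, so (8) gives $E\le C\eta$. Hence
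$$L_\infty\le L_0+C\eta. \tag{11}$$

Now let $W$ have width $k\le k_*$, and suppose that $E\le c_1/k$ for a small constant $c_1$. By (9) and (10), $t\le1/k$, and $q$ is within $C\sqrt{c_1}$ of $2\tau_0(\beta_1,1-\beta_1)$. In particular, $f_+\ge1/5$ and $\tau\le1$.

Put $\widetilde W=B_+W/\sqrt{f_+}$ and $A=(I+kT)/40$. Lemma 5.3 gives $\langle A,\widetilde W\widetilde W^\top\rangle\le1$, and Lemma 5.2 gives $k\operatorname{tr}A^{-1}\le C\delta n$. For small $\delta$, Lemma 5.4(ii) therefore applies, simultaneously for all such $k$ by a union bound. It yields
$$\|u\|_n^2\ge\frac{f_+^2}n\sum_{i\le m}\Big(\sqrt{f_i/f_+}-1\Big)^2\ge\frac{c_2}k,$$
where $c_2$ does not depend on $c_1$. This contradicts (10) if $c_1<c_2$.

So $E>c_1/k$ for every network of width $k\le k_*$. By (11), $L(W)-L_\infty\ge c_1/k-C/k_*$. This is at least $c_1/(2k)$ when $k\le ck_*$. ∎

### 5.4 Proof of Theorem 4.1, Theorem 4.2 and Corollary 4.1

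*Proof of Theorem 4.1.* The sets $\{x:|\langle w,x\rangle|>r\}$ are unions of two half-spaces, so they have VC dimension $O(d)$. The function $\min(\langle w,x\rangle^2,1)$ is an average of their indicators. Averaging again over $w\sim N(0,M)$ gives
$$\mathbb E_w\min(\langle w,x\rangle^2,1)=\kappa(x^\top Mx),\qquad\kappa(s):=\mathbb E_{g\sim N(0,1)}\min(sg^2,1).$$
So the class $\{\kappa(x^\top Mx):M\succeq0\}$ has Rademacher complexity at most $C\sqrt{d/n}$. Moreover,
$$\kappa'(s)=\mathbb E\big[g^2\mathbf 1\{sg^2<1\}\big]\ge c\min(1,s^{-3/2})\ge ce^{-s}.$$
Thus $e^{-s}$ is a Lipschitz function of $\kappa(s)$. By contraction, the same bound holds for the class $\{e^{-x^\top Mx}:M\succeq0\}$.

Let $\mathcal K\subset[0,1]^n$ be the closed convex hull of $0$ and the vectors $(e^{-x_i^\top Mx_i})_i$. It has complexity at most $C\sqrt{d/n}$, and it is closed under entrywise products.

We claim that $(e^{-tf(x_i)})_i\in\mathcal K$ for every $f\in\mathcal F$ and $t\ge0$. This holds for $f=\langle w,\cdot\rangle^2$, and it passes to nonnegative linear combinations by taking products. If $\phi$ is a Bernstein function, then
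$$e^{-t\phi(s)}=\int_{[0,\infty)}e^{-rs}\,d\nu_t(r)$$
for a positive measure $\nu_t$ of mass at most one (Schilling et al., 2012, Chapter 5). So the claim passes from $f$ to $\phi\circ f$, by convexity.

Finally, $[f]$ is an $e$-Lipschitz function of $e^{-f}$. One more contraction finishes the proof. ∎

*Proof of Theorem 4.2.* The square loss is $2$-Lipschitz on $[0,1]$. By symmetrization and Theorem 4.1,
$$\mathbb EL_{te}([\hat f])\le\mathbb EL_{tr}([\hat f])+C\sqrt{d/n}.$$
Clipping does not increase the training loss, so $L_{tr}([\hat f])\le L_\infty+4/(k+2)$ by Theorem 3.1. Comparing with any fixed network gives $\mathbb EL_\infty\le L_{te}^*$. ∎

*Proof of Corollary 4.1.* Each activation has the form $\sigma(z)=z/2+\phi(z^2)$, with $\phi$ a Bernstein function. Put $r_l=(2l-1)^2\pi^2$ for $l\ge1$.

- For ReLU, $\phi(s)=\sqrt s/2$.
- For softplus, $\phi(s)=\log2+\sum_l\log(1+s/r_l)$.
- For SiLU, $\phi(s)=\sum_l2s/(s+r_l)$.
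- For GELU, $\phi(0)=0$ and $\phi'(s)=\big(e^{-s/2}+\int_0^1e^{-t^2s/2}dt\big)/(2\sqrt{2\pi})$.

So $f=\langle v,\cdot\rangle+F$ for some $v\in\mathbb R^d$ and $F\in\mathcal F$. Let $\ell_v$ be $\langle v,\cdot\rangle$ clipped to $[-1,1]$, and put $\tilde f=[\ell_v+\min(F,2)]$. The function $\ell_v$ is an average of signs of affine functions. By the VC bound and Theorem 4.1, the class of all $\tilde f$ has complexity at most $C\sqrt{d/n}$. Also $\tilde f=[f]$ wherever $|\langle v,x\rangle|\le1$.

Let $D$ be the largest difference between the empirical and true probabilities of a half-space, so that $\mathbb ED\le C\sqrt{d/n}$. No training input has $\langle v,x_i\rangle>1$, because $F\ge0$. By symmetry, the set $\{|\langle v,x\rangle|>1\}$ has true and empirical probability at most $2D$. Replacing $[f]$ by $\tilde f$ therefore changes the generalization gap by at most $4D$. ∎

### 5.5 Proof of Theorem 4.3

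For (a), put $r=\lceil\sqrt{n/d}/4\rceil\le d/2$ and $\alpha=c_3/\sqrt r$, where $c_3$ is a small constant. Let $x$ be uniform on the $r(d-r)$ points $(e_a+e_b)/2$ with $b\le r<a\le d$, where the $e_a$ are standard basis vectors.

Given signs $s_{ab}$, define $W\in\mathbb R^{d\times(r+1)}$ by its rows. Row $b\le r$ is the $b$-th standard basis vector. Row $a>r$ is
$$\Big(\alpha s_{a1},\dots,\alpha s_{ar},\sqrt{1-c_3^2}\Big).$$
Then $f((e_a+e_b)/2,W)=(1+\alpha s_{ab})/2$. Let $y$ be Bernoulli with this mean, so that the excess risk of an estimator is its squared $L^2$ distance to $f$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $Cn\alpha^2/(r(d-r))\le Cc_3^2$. Assouad's lemma (Tsybakov, 2009) shows that some sign pattern has expected excess risk at least $c\alpha^2\ge c\sqrt{d/n}$.

For (b), take $x\sim N(0,I_d)$ and $y=1/2$. The network $|x|^2/(2d)$ shows that $L_{te}^*\le1/(2d)$. For a network of width $k$,
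$$\big|[f]-\tfrac12\big|\ge\tfrac12\min\big(1,|\sqrt{2f}-1|\big).$$
Applying (6) to $\sqrt2\,W$ gives $L_{te}([f])\ge c_0^2/(4k)$. The claim follows for $k\le cd$. ∎

## 6 Conclusion and Future Works

For quadratic networks with the square loss, learning and exact optimization have different thresholds, and both lie below the width $\sqrt{2n}$. Width of order $\sqrt{n/d}$ is necessary and sufficient for the minimax rate over all distributions, with no weight decay. Width of order $n^{3/10}d^{1/10}$ is necessary and sufficient for second-order points to be exactly optimal on Gaussian inputs with random binary labels.

Several questions remain. Theorem 3.3 treats labels that carry no signal, and we have not determined the threshold for a noisy teacher. Its lower bound shows that narrow networks cannot reach $L_\infty$, but does not say whether they have spurious local minima at their own width. We do not know whether Theorem 3.2 is sharp: at $\varepsilon=\sqrt{d/n}$, its width exceeds $k_*$ by the factor $(d^3/n)^{1/20}$. Finally, our optimization results concern the square loss and the quadratic activation, although the generalization bound holds much more widely.
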